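# Light Phase-Resetting and Seasonal After-Effects in Networks of Noisy, Heterogeneous Clock Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Long days weaken the response of the mammalian circadian clock to light and shorten its free-running period. Hannay, Forger and Booth connected these effects in a two-population model by means of a moment closure. We prove a quantitative connection without any closure, for strongly connected directed networks of noisy Kuramoto populations with attractive coupling and symmetric unimodal frequency laws. We work in the mean-field limit, with weak pulses and small differences between the central frequencies of the populations. We assume a linearly stable in-phase rhythm, and prove stability for Cauchy laws and their scale mixtures.

We first find the collective phase response curve explicitly. We then show that a fully illuminated population of coherence $R$ multiplies the first harmonic of the cellular response by a factor between $2/\pi$ and $\pi^2/(8R)$, at every noise level. When the light-sensing populations share one central frequency and the rest share another, it follows that the free-running frequency controls the size of the light response from both sides. The bounds involve the cellular response and the coherence of the sensing populations, but not the wiring. Finally, for Cauchy laws with weak noise near the onset of synchrony, the second harmonic can be amplified by an arbitrarily large factor, although the closures predict that it is damped.

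## Introduction

The mammalian circadian clock is a network of thousands of cellular oscillators in the suprachiasmatic nucleus (SCN). A pulse of light shifts the phases of some of these cells. The network then relaxes to a new collective phase, and the final shift, as a function of the time of the pulse, is the collective phase response curve (PRC). Its peak-to-peak size determines the range of entrainment to weak pulses [2].

The season changes this response. After exposure to long days, the cells are more dispersed in phase and light produces smaller shifts [3, 4]. This conflicts with the common expectation that a weaker rhythm is easier to shift [5]. Proposed explanations include averaging over dispersed cells [3] and the limited proportion of cells that receive light [6]. Long days also leave an after-effect: the period in subsequent darkness is shorter [7, 8].

The theory of collective PRCs covers several special cases. For identical noisy oscillators, Kawamura et al. showed that the collective PRC is a convolution of the cellular PRC with a kernel built from an adjoint zero mode [9, 10]. With sinusoidal coupling, this mode is explicit in the work of Bertini, Giacomin and Pakdaman [11]. Giacomin, Luçon and Poquet treated stability and the collective frequency under weak heterogeneity [12]. Noiseless locked networks were studied in [13, 14], and Kori et al. identified the influence of each oscillator with a left null vector [14]. Noiseless populations with Cauchy frequencies have been treated by the Ott–Antonsen ansatz [15–18].

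Hannay, Forger and Booth [1] combined noise, heterogeneity and partial light input in a model with a ventral and a dorsal population. They closed its moment equations with the $m^2$ ansatz [19], and took the phase gap to be small and the two coherences to be comparable. They concluded that dispersion damps the higher harmonics of the PRC, and that after-effects and reduced light sensitivity imply one another. They left general networks as an open direction.

Here we solve the weak-pulse problem for the unclosed equations on a general directed network, near a stable in-phase rhythm. There are three main results. Theorem 1 gives the collective frequency and PRC explicitly. Besides the coherence $R$, the answer involves a second quantity $N$ for each population. Theorem 2, the central estimate, states that

$$\frac{8}{\pi^2}R^2\le N\le\frac{\pi}{2}R$$

for every symmetric unimodal frequency law and every positive noise level. Theorem 3 converts this into two-sided bounds between the light response and the free-running frequency, when sensing and non-sensing cells have slightly different central frequencies. The stability hypothesis holds for every in-phase rhythm with Cauchy frequencies, which is the case considered in [1].

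## Results

### Formulation of the Model

#### Circadian Model

Consider $n$ populations. A cell in population $j$ has noise intensity $D_j>0$ and natural frequency $\omega_0+\delta_j+\omega$, where $\omega$ has law $g_j$. Throughout, each $g_j$ is **symmetric unimodal**, meaning a mixture of uniform laws on intervals $[-b,b]$ with $b\ge0$.

Population $k$ acts on population $j$ with strength $K_{jk}\ge0$. The matrix $K$ is nonzero and irreducible, and need not be symmetric. In the mean-field limit, the probability densities $f_j(t,\phi,\omega)$ of the phase $\phi$ satisfy

$$
\begin{aligned}
\partial_t f_j&=D_j\partial_\phi^2f_j-\partial_\phi\Big[\big(\omega_0+\delta_j+\omega+\operatorname{Im}(H_je^{-i\phi})\big)f_j\Big],\\
H&=KZ,\qquad Z_j=\iint e^{i\phi}f_j\,d\phi\,g_j(d\omega).
\end{aligned}\tag{1}
$$

The microscopic model of [1] leads to the case $n=2$ with Cauchy laws.

A *rhythm* is a solution that rotates rigidly at some frequency $\Omega$. Its collective phase is $\psi=\arg\sum_jZ_j$. An *in-phase rhythm* is a rhythm at $\delta=0$ with $\Omega=\omega_0$ and $Z_j=R_je^{i\psi}$, where every $R_j>0$. In the rotating coordinate $\theta=\phi-\psi$, population $j$ then feels the constant field $h_j=(KR)_j>0$.

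#### A Population in a Constant Field

Fix one population and drop its index. Write

$$v=\omega-h\sin\theta,\qquad \mathcal Lu=D\partial_\theta^2u-\partial_\theta(vu),\qquad \langle F\rangle=\iint F\,d\theta\,g(d\omega).$$

The stationary density $\rho=\rho_\omega(\theta)$ and the mean velocity $\bar v(\omega)=\int v\rho\,d\theta$ satisfy

$$D\rho'=v\rho-\frac{\bar v}{2\pi},\qquad 
\rho_\omega(\theta)\propto\int_0^{2\pi}e^{[h\cos\theta-h\cos(\theta+x)-\omega x]/D}dx .\tag{2}$$

Normalizing $e^{-\omega x/D}dx$ to a probability measure shows that $\rho$ is bounded away from zero, and that $\rho$ and its derivatives in $\theta,\omega,h$ are bounded. These bounds are uniform in $\omega$. The coherence is $R=\Phi(h)$, where $\Phi(h)=\langle\rho\cos\theta\rangle$.

The moments $u_m(\omega)=\int e^{im\theta}\rho\,d\theta$ obey

$$(mD-i\omega)u_m=\tfrac h2(u_{m-1}-u_{m+1}),\qquad m\ge1.\tag{3}$$

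For $\operatorname{Im}\omega\ge0$, any bounded solution of (3) decays faster than every power of $m$. Multiplying by $\bar u_m$ and summing gives

$$\sum_{m\ge1}(mD+\operatorname{Im}\omega)|u_m|^2=\tfrac h2\operatorname{Re}(u_0\bar u_1).$$

A bounded solution with $u_0=0$ therefore vanishes. Hence the only bounded solution with $u_0=1$ is the ratio of modified Bessel functions

$$u_m=\frac{I_{m+\nu}(a)}{I_\nu(a)},\qquad a=\frac hD,\quad\nu=-\frac{i\omega}{D}.\tag{4}$$

It is analytic on the closed upper half-plane, and $|u_m|\le a/2$ there for $m\ge1$. For bounded $h$, equation (3) then gives

$$u_1=O\big(h/(1+|\omega|)\big),\qquad u_2=O\big(h^2/(1+|\omega|)^2\big).\tag{5}$$

The phase response will be expressed through a reflected copy of the density. Define

$$r_\omega(\theta)=2\pi\rho_\omega(\pi-\theta),\qquad N=1-\langle\rho r\rangle,\qquad 
\kappa(\theta)=\frac1N\int\rho_\omega(\theta)\big[1-r_\omega(\theta)\big]\,g(d\omega).\tag{6}$$

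Theorem 2 will show that $N>0$. The kernel $\kappa$ is even and has integral one.

For functions of $(\theta,\omega)$, put $\|u\|=\sup_\omega\|u(\cdot,\omega)\|_{L^2}$. For functions of time, put $\|u\|_\beta=\sup_{t\ge0}e^{\beta t}\|u(t)\|$.

**Lemma 1.** *There are $\lambda,C>0$ with the following property. If $\partial_tu=\mathcal Lu-\partial_\theta F$ and $\int u(0)\,d\theta=0$ for every $\omega$, then*

$$\|u\|_\beta\le C\big(\|u(0)\|+\|F\|_\beta\big)\qquad(0\le\beta\le\lambda).$$

*Proof.* Write $u=\rho p$. By (2), $\mathcal Lu=(D\rho p'-\bar vp/2\pi)'$, so

$$\frac d{dt}\int\rho p^2\,d\theta=-2D\int\rho (p')^2d\theta+2\int Fp'\,d\theta .$$

Since $\int\rho p\,d\theta=0$, the Poincaré and Young inequalities bound the right side by $-4\lambda\int\rho p^2\,d\theta+C\|F\|^2$, uniformly in $\omega$. Gronwall's inequality finishes the proof. ∎

A real impulse in the field changes only $\operatorname{Re}Z$, and an imaginary impulse changes only $\operatorname{Im}Z$, to first order. This follows from the symmetry $(\theta,\omega)\mapsto(-\theta,-\omega)$. The two impulse responses are

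$$G^\parallel(t)=\big\langle\cos\theta\;e^{t\mathcal L}(\rho\sin\theta)'\big\rangle,\qquad 
G^\perp(t)=-\big\langle\sin\theta\;e^{t\mathcal L}(\rho\cos\theta)'\big\rangle .$$

Both are $O(e^{-\lambda t})$. We write $\hat G(s)$ for their Laplace transforms.

**Lemma 2.** *For each $\omega$ and each smooth periodic $F$,*

$$-\int_0^\infty\!\!\int\sin\theta\;e^{t\mathcal L}(F\rho)'\,d\theta\,dt=\frac1h\int F\rho(1-r)\,d\theta .\tag{7}$$

*Moreover,*

$$\frac{d\bar v}{d\omega}=\int\rho r\,d\theta,\qquad \hat G^\parallel(0)=\Phi'(h),\qquad \hat G^\perp(0)=\frac Rh,\qquad \frac{d\hat G^\perp}{ds}(0)=-\frac N{h^2}.\tag{8}$$

*Proof.* Since $v(\pi-\theta)=v(\theta)$, equation (2) gives

$$Dr'=\bar v-vr.\tag{9}$$

As $\int r\,d\theta=2\pi$, there is a periodic function $\chi$ with $\chi'=(1-r)/h$. By (9),

$$\mathcal L^*\chi=D\chi''+v\chi'=(v-\bar v)/h=-\sin\theta+\text{constant}.$$

Integrating $\frac d{dt}\int\chi\,e^{t\mathcal L}(F\rho)'\,d\theta$ over time proves (7).

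Differentiating $\mathcal L\rho=0$ in $\omega$, $h$ and $\theta$ gives

$$\partial_\omega\rho=-\int_0^\infty e^{t\mathcal L}\rho'\,dt,\qquad 
\partial_h\rho=\int_0^\infty e^{t\mathcal L}(\rho\sin\theta)'\,dt,\qquad 
\mathcal L\rho'=-h(\rho\cos\theta)' .$$

The first identity, together with $\bar v=\omega-h\operatorname{Im}u_1$ and (7) for $F=1$, gives $d\bar v/d\omega$. The second gives $\hat G^\parallel(0)$.

The product $\rho r$ is invariant under $\theta\mapsto\pi-\theta$, so $\int\rho r\cos\theta\,d\theta=0$. Thus (7) with $F=\cos\theta$ gives $\hat G^\perp(0)$. Finally, the third identity shows that $hG^\perp=\frac d{dt}\langle\sin\theta\,e^{t\mathcal L}\rho'\rangle$. Integration by parts and (7) give $\int_0^\infty tG^\perp dt=N/h^2$. ∎

In particular,

$$N=\int\Big(1-\frac{d\bar v}{d\omega}\Big)\,g(d\omega).$$

The integrand is one for a cell that is perfectly locked to the field, and zero for a free cell. We call $N$ the *entrained fraction* of the population.

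#### Stable Rhythms

In a network, let $G^\parallel$ and $G^\perp$ be the diagonal matrices of impulse responses. We call an in-phase rhythm **stable** if, for $\operatorname{Re}s\ge0$,

$$\det\big(I-\hat G^\parallel(s)K\big)\ne0,\qquad\text{and}\qquad \det\big(I-\hat G^\perp(s)K\big)\ne0\ \text{ unless }s=0.\tag{10}$$

This is the usual linear stability condition. The root at $s=0$ comes from rotation.

A *Cauchy mixture* is a mixture of centered Cauchy laws with half-widths $\gamma\ge0$, where $\gamma=0$ means identical cells.

**Proposition 1.** *Suppose every $g_j$ is a Cauchy mixture. An in-phase rhythm exists exactly when $\operatorname{diag}(\Phi_j'(0))K$ has spectral radius greater than one. It is then unique up to rotation, and stable. For a single Cauchy law, $\Phi'(0)=1/(2\gamma+2D)$.*

*Proof.* The main step is to show that $G^\parallel\ge0$ and $G^\perp\ge0$. Both are $g$-averages of bounded continuous functions of $\omega$, so it suffices to treat one Cauchy law with $\gamma>0$.

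We use the Möbius structure of the phase equation [20] and evaluation at the Cauchy pole [15]. In the variable $z=e^{i\theta}$, a cell obeys the Stratonovich equation

$$dz=\big[i\omega z+\tfrac h2(1-z^2)\big]dt+i\sqrt{2D}\,z\circ dB_t .$$

For $\operatorname{Im}\omega\ge0$, its flow $F_t$ preserves the closed unit disc and is holomorphic in $z$ and $\omega$. Also,

$$F_t'=\exp\Big(i\omega t+i\sqrt{2D}B_t-h\int_0^tF_\tau\,d\tau\Big).$$

On bounded time intervals, every $z$-derivative of $F_t$ is therefore bounded on the closed disc, uniformly in $\omega$ and in the Brownian path. The same bounds hold for $\varphi_t=\mathbb EF_t$, which solves the backward equation

$$\partial_t\varphi=\big[i\omega z+\tfrac h2(1-z^2)\big]\varphi'-D(z\partial_z)^2\varphi,\qquad\varphi_0=z.$$

By duality,

$$G^\parallel=\operatorname{Re}\big\langle\tfrac12(1-z^2)\varphi_t'\,\rho\big\rangle,\qquad 
G^\perp=\operatorname{Im}\big\langle\tfrac i2(1+z^2)\varphi_t'\,\rho\big\rangle.\tag{11}$$

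After expansion in powers of $z$, the $\theta$-integrals involve only the moments $u_m$ with $m\ge0$. They are thus bounded analytic functions of $\omega$ in the upper half-plane, and their Cauchy averages are their values at $\omega=i\gamma$.

We next represent these values by a reversible diffusion on the disc. With $z=x+iy$, set

$$
\begin{aligned}
\Gamma(p,q)&=\partial_\theta p\,\partial_\theta q+\tfrac12(1-|z|^2)\nabla p\cdot\nabla q,\\
\mathcal A&=D\partial_\theta^2+\tfrac D2(1-|z|^2)\nabla^2-\gamma(x\partial_x+y\partial_y)+h\,\Gamma(x,\cdot).
\end{aligned}
$$

Let $\mu$ be the probability measure proportional to $e^{hx/D}(1-|z|^2)^{\gamma/D-1}dx\,dy$. For $p,q$ smooth on the closed disc, integration by parts gives

$$-\int p\,\mathcal Aq\,d\mu=D\int\Gamma(p,q)\,d\mu.\tag{12}$$

The boundary term vanishes because it carries the factor $(1-|z|^2)^{\gamma/D}$.

For holomorphic $\varphi$, direct calculation gives

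$$\Gamma(x,\varphi)=\tfrac12(1-z^2)\varphi',\qquad\Gamma(y,\varphi)=\tfrac i2(1+z^2)\varphi'.$$

Hence $\partial_t\varphi=\mathcal A\varphi$ at $\omega=i\gamma$. The identities $\int\mathcal Az^m d\mu=0$ are exactly (3) at $\omega=i\gamma$, so $\int z^md\mu=u_m(i\gamma)$.

Put $p_t=\operatorname{Re}\varphi_t$ at $\omega=i\gamma$. By (12), $\int\Gamma(p_\tau,p_{t-\tau})\,d\mu$ does not depend on $\tau$. Equation (11) therefore becomes

$$G^\parallel(t)=\int\Gamma(p_0,p_t)\,d\mu=\int\Gamma(p_{t/2},p_{t/2})\,d\mu\ge0 .$$

Using $\operatorname{Im}\varphi_t$ gives $G^\perp\ge0$ in the same way.

For a Cauchy law, (4) gives $\Phi(h)=I_{\nu+1}(a)/I_\nu(a)$ with $\nu=\gamma/D$. This ratio equals $2a\sum_k(a^2+j_{\nu,k}^2)^{-1}$, where the $j_{\nu,k}$ are the positive zeros of $J_\nu$ [21, §15.41]. So $\Phi'(h)<\Phi(h)/h$, and this inequality passes to mixtures.

Positivity and (8) now give $|\hat G_j^\parallel(s)|<R_j/h_j$ for $\operatorname{Re}s\ge0$. They give the same bound for $\hat G_j^\perp(s)$ when $s\ne0$. Since $KR=h$, the matrices $\hat G(s)K$ in (10) are strict contractions in the norm $\max_j|x_j|/R_j$. This proves stability.

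In-phase rhythms correspond to positive solutions of $R_j=\Phi_j((KR)_j)$. Each $\Phi_j$ is nondecreasing and at most one, and $\Phi_j(h)/h$ is strictly decreasing. A positive solution therefore forces the stated spectral radius to exceed one. Conversely, if it exceeds one, iteration from a small multiple of the Perron vector increases to a positive solution. If two solutions had $c=\max_j\tilde R_j/R_j>1$, then $\tilde R_j\le\Phi_j(ch_j)<cR_j$ for every $j$, a contradiction. ∎

### Collective Phase Response Curves

#### Components of the Response

A pulse at collective phase $\psi$ moves each cell of population $j$ from $\phi$ to $\phi+\epsilon Q_j(\phi)$, where the cellular PRC $Q_j$ is smooth. The final shift $\Delta_\infty$ consists of a prompt shift and a shift accumulated during relaxation [17]. We compute their sum directly.

Let $p$ be the stationary distribution of the stochastic matrix with entries $K_{jk}R_k/h_j$. Define the weights

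$$w_j=\frac{p_jN_j/(R_jh_j)}{\sum_kp_kN_k/(R_kh_k)}.\tag{13}$$

**Theorem 1.** *Suppose that (1) has a stable in-phase rhythm. For small $\delta$, it continues smoothly to a rhythm of frequency*

$$\Omega=\omega_0+\sum_jw_j\delta_j+O(|\delta|^3).\tag{14}$$

*After a sufficiently weak pulse, the solution converges exponentially to this rhythm advanced by*

$$\Delta_\infty=\epsilon\Delta(\psi)+O(\epsilon^2+|\epsilon||\delta|),\qquad 
\Delta(\psi)=\sum_jw_j\int\kappa_j(\theta)\,Q_j(\psi+\theta)\,d\theta .\tag{15}$$

*The errors are uniform in $\psi$. Their constants, and the required smallness of $\epsilon$ and $\delta$, depend on the model.*

We prove this after studying the kernel of a single population.

#### Single Population Case

For $n=1$, formula (15) multiplies the $m$th harmonic of $Q$ by the gain $k_m=\int\kappa\cos m\theta\,d\theta$. Since $\int\rho r\cos\theta\,d\theta=0$, the first gain is $k_1=R/N$. Simply averaging the cellular PRCs over the phase distribution would give $R$, which tends to zero as synchrony is lost. The true gain does not.

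**Theorem 2.** *For every symmetric unimodal law $g$ and all $D,h>0$, we have $R>0$ and*

$$\frac8{\pi^2}R^2\le N\le\min\Big(1,\frac\pi2R\Big).\tag{16}$$

*Equivalently,*

$$\max\Big(R,\frac2\pi\Big)\le k_1\le\frac{\pi^2}{8R}.$$

*Over this class of laws and parameters, the constant $\pi^2/8$ is optimal, and $2/\pi$ cannot be replaced by a number greater than $\pi/4$.*

Rescale time so that $D=1$ and $h=a$. Equation (4) and the Wronskian of $I_{\pm i\omega}$ give Stratonovich's formula $\bar v=\sinh(\pi\omega)/(\pi|I_{i\omega}(a)|^2)$ [22]. The power series for a product of Bessel functions [21, §5.41] turns this into $\bar v=\omega/M(\omega)$, where

$$M=\sum_{k\ge0}c_k,\qquad c_k=\alpha_k\prod_{l=1}^k\frac{a^2}{l^2+\omega^2},\qquad\alpha_k=4^{-k}\binom{2k}k .$$

We will compare $M$ with $\sum_k\alpha_k\tau^k=(1-\tau)^{-1/2}$. Put

$$q=1-M^{-1},\qquad P=1-M^{-2},\qquad\text{so that }q=1-\sqrt{1-P}.$$

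**Lemma 3.** *For $\omega\ge0$, the function $P$ is decreasing, and $1/P-\omega^2/a^2$ is nonnegative and nonincreasing. Consequently, $\omega^2P$ is nondecreasing and at most $a^2$.*

*Proof.* Each $c_k$ with $k\ge1$ decreases in $\omega$, so $P$ decreases. For $\omega>a$, termwise comparison gives $M\le(1-a^2/\omega^2)^{-1/2}$. Hence $P\le\min(1,a^2/\omega^2)$, which is the nonnegativity claim.

Let $y=\omega^2$. Differentiating the series gives

$$-\frac{dM}{dy}\le\frac{1}{1+y}\sum_kkc_k=\frac{2c_1}{a^2}\sum_kkc_k .$$

Since $d(1/P)/dy=-2M(dM/dy)/(M^2-1)^2$, the bound $d(1/P)/dy\le1/a^2$ will follow from

$$c_1\sum_kkc_k\le\frac{(M^2-1)^2}{4M}.\tag{17}$$

Write $M_\tau=(1-\tau)^{-1/2}$. The ratio $2(M_\tau-1)/\tau$ increases from $1$ to $\infty$ on $(0,1)$. Choose $\tau$ so that it equals $(M-1)/c_1$.

The sequence $e_k=c_k/(\alpha_k\tau^k)$ is log-concave, tends to zero, and has $e_0=1$. Put $\eta=e_1=2c_1/\tau$. Our choice of $\tau$ says that

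$$M-1=\eta(M_\tau-1),\qquad\text{that is,}\qquad\sum_{k\ge1}(e_k-\eta)\alpha_k\tau^k=0.$$

By log-concavity, the indices $k\ge1$ with $e_k\ge\eta$ form an interval $\{1,\dots,k_0\}$. The vanishing sum forces $k_0\ge2$. Thus $e_1/e_0\ge e_2/e_1\ge1$, so $\eta\ge1$ and $M_\tau\le M$.

Every term of $\sum_{k\ge1}(k-k_0)(e_k-\eta)\alpha_k\tau^k$ is nonpositive. It follows that $\sum_kkc_k\le\eta\tau M_\tau^3/2$. Therefore

$$c_1\sum_kkc_k\le\frac{\eta^2\tau^2M_\tau^3}{4}=(M-1)^2\,\frac{(M_\tau+1)^2}{4M_\tau}\le(M-1)^2\,\frac{(M+1)^2}{4M},$$

which is (17). The last assertion follows from

$$\frac1{\omega^2P}=\frac1{a^2}+\frac{1/P-\omega^2/a^2}{\omega^2}.\qquad∎$$

*Proof of Theorem 2.* Definition (6) gives $N\le1$. Both $R$ and $N$ are linear in $g$, and (16) describes a convex set. It therefore suffices to treat the uniform law on $[-b,b]$ with $b>0$. The inequalities for $b=0$ follow by continuity, and there $R=I_1(a)/I_0(a)>0$.

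For the uniform law, Lemma 2 gives $N=1-\bar v(b)/b=q(b)$. The function $au_1$ is analytic in the upper half-plane and decays by (5). Its imaginary part on the real axis is the odd function $\omega q(\omega)$. Integrating the Kramers–Kronig relation

$$a\operatorname{Re}u_1(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{xq(x)}{x-\omega}\,dx$$

over $[0,b]$ gives

$$abR=\mathcal J[P],\qquad 
\mathcal J[P]=\frac1\pi\int_0^\infty x\Big(1-\sqrt{1-P(x)}\Big)\log\Big|\frac{x+b}{x-b}\Big|\,dx .\tag{18}$$

The functional $\mathcal J$ is positive and increasing in $P$. In particular, $R>0$. The same argument applied to $i\omega+\sqrt{c^2-\omega^2}$ gives

$$\mathcal J\big[\min(1,c^2/x^2)\big]=\int_0^b\sqrt{(c^2-x^2)_+}\,dx\le\frac{\pi c^2}4 .\tag{19}$$

*Lower bound on $R$.* For $x\ge b$, put $\xi=\sqrt{x^2-b^2}$. Lemma 3 gives

$$\frac1{P(x)}\le\frac1{P(b)}+\frac{\xi^2}{a^2}\le\frac{1+\xi^2/a^2}{P(b)}.$$

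The function $E(t)=1-\sqrt{1-t}=t/(1+\sqrt{1-t})$ satisfies $E(st)\ge E(s)E(t)$ on $[0,1]^2$, because $\sqrt{1-st}\le\sqrt{1-s}+\sqrt{1-t}$. Hence $q(x)\ge Nq_0(x)$, where

$$q_0=1\quad(x\le b),\qquad q_0=1-\frac{\xi}{\sqrt{a^2+\xi^2}}\quad(x\ge b).$$

For $x>b$, the inequality $\log\frac{x+b}{x-b}\ge 2b/x$ gives

$$\int_0^xt\log\Big|\frac{t+b}{t-b}\Big|dt=bx+\frac{\xi^2}2\log\frac{x+b}{x-b}\ge bx+\frac{b\xi^2}x\ge2b\xi .$$

Inserting $Nq_0$ in (18) and integrating by parts, we obtain

$$abR\ge\frac{2bN}\pi\int\xi\,(-dq_0)=\frac{2bN}\pi\int_0^\infty\Big(1-\frac\xi{\sqrt{a^2+\xi^2}}\Big)d\xi=\frac{2abN}\pi .$$

*Upper bound on $R$.* Put $A=b\sqrt{P(b)}$ and $B=b\sqrt{2N}$. Then $A\le a$ by Lemma 3, and $A\le B$ because $P(b)=N(2-N)$. We must show that $\mathcal J[P]\le\pi aB/4$.

For $c\ge A$, define $J(c)=\mathcal J[P_c]$, where

$$P_c(x)=\begin{cases}\min(1,A^2/x^2),&x\le b,\\ \min(P(b),c^2/x^2),&x>b.\end{cases}$$

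Lemma 3 gives $P\le P_a$, and (19) gives $J(c)\le\pi c^2/4$. This settles the case $a\le B$. For $a>B$, it is enough to prove that $J'(c)\le\pi B/4$ for $c\ge B$.

Define $\phi_0\in(0,\pi/2)$ by $\cos\phi_0=1-N$. Differentiating $J$ and substituting $x=c/\sin\phi$ gives

$$J'(c)=\frac2\pi\int_0^{\phi_0}c\operatorname{artanh}\Big(\frac{b\sin\phi}c\Big)\frac{d\phi}{\sin\phi}.$$

This decreases in $c$. At $c=B=2b\sin(\phi_0/2)$, substitute $\sin(\phi/2)=t\sin(\phi_0/2)$ to get

$$J'(B)=\frac B\pi S(N),\qquad 
S(N)=\int_0^1\frac{2\operatorname{artanh}(t\sqrt w)}{tw}\,dt,\qquad w=1-\frac{Nt^2}2 .$$

The function

$$\frac{\operatorname{artanh}(t\sqrt w)}{w}=\sum_{k\ge0}\frac{t^{2k+1}w^{k-1/2}}{2k+1}$$

is convex in $w\in(0,1]$. Indeed, the terms with $k\ge2$ are convex, and the sum of the first two has second derivative $\frac34tw^{-5/2}-\frac1{12}t^3w^{-3/2}>0$. So $S$ is convex on $[0,1]$.

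At one endpoint, $S(0)=2\sum_k(2k+1)^{-2}=\pi^2/4$. At the other, use

$$\int_0^{\pi/2}2\operatorname{artanh}(k\sin\phi)\frac{d\phi}{\sin\phi}=\pi\arcsin k,$$

which follows by differentiating in $k$. Taking $k=1/\sqrt2$ gives $S(1)=\pi^2/4$. Thus $S\le\pi^2/4$ on $[0,1]$, as required.

*The constants.* Fix $a$ and let $b\to\infty$. We have $x^2q(x)\le a^2$, and $x^2q(x)\to a^2/2$ as $x\to\infty$. After the substitution $x=bt$, dominated convergence in (18) gives $abR\to\pi a^2/4$. Hence $N/R^2\to8/\pi^2$.

Now take $b=a\to\infty$. Then $M(b)\to\infty$, because $c_k\to\alpha_k$ and $\sum\alpha_k=\infty$. So $N\to1$, while (19) gives $R\le\pi/4$. ∎

#### Application to Light PRCs

Light PRCs have substantial higher harmonics, and their damping is one of the mechanisms proposed in [1] for the weak response in long days. The exact gains depend on the parity of the harmonic. Let $R^{(m)}=\int u_m\,dg$ be the $m$th order parameter.

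**Proposition 2.** *For $m\ge1$,*

$$k_m=\frac{R^{(m)}}N\quad(m\text{ odd}),\qquad 
k_m=\frac1N\Big[R^{(m)}+\frac2{mD}\int\bar v\operatorname{Im}u_m\,dg\Big]\quad(m\text{ even}).\tag{20}$$

*For one population with a Cauchy law of half-width $\gamma>0$, as $K$ decreases to $2(\gamma+D)$,*

$$R\to0,\qquad k_1\sim\frac1{2R},\qquad k_2\to\frac{(\gamma+D)^2}{2D(\gamma+2D)}.\tag{21}$$

*Proof.* Equations (2) and (9) give

$$D(\rho r)'=\bar v\,\big[\rho(\theta)-\rho(\pi-\theta)\big].$$

Multiplying by $\sin m\theta$ and integrating yields

$$-mD\int\rho r\cos m\theta\,d\theta=\big(1+(-1)^m\big)\bar v\operatorname{Im}u_m .$$

This proves (20).

Since $\Phi(h)/h=1/K$ and this ratio is strictly decreasing, $h\to0$ at the threshold. By (3),

$$\frac{u_1}h\to\frac1{2(D-i\omega)},\qquad\frac{u_2}{h^2}\to\frac1{4(D-i\omega)(2D-i\omega)},\qquad\bar v\to\omega .$$

Write $N=-h\int g'(\omega)\operatorname{Im}u_1\,d\omega$, where $g$ now denotes the Cauchy density. The bounds (5) justify dominated convergence, and evaluation at $\omega=i\gamma$ gives

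$$\frac Rh\to\frac1{2(\gamma+D)},\qquad\frac N{h^2}\to\frac1{2(\gamma+D)^2},\qquad\frac{R^{(2)}}{h^2}\to\frac1{4(\gamma+D)(\gamma+2D)}.$$

It also gives $\int\bar v\operatorname{Im}u_2\,dg\sim\gamma R^{(2)}$. Substitution in (20) proves (21). ∎

The $m^2$ and Ott–Antonsen closures give second-harmonic gains $(1+R^8)/2$ and $(1+R^2)/2$. Both are less than one. The limit in (21) exceeds one when $\gamma>\sqrt3D$, and it is unbounded as $D/\gamma\to0$. These rhythms are stable by Proposition 1.

The discrepancy arises during relaxation. A second-harmonic pulse feeds $\overline{u_1(\omega)}$ into the first moment. This function is not analytic in the upper half-plane, whereas the Cauchy moment equations assume analyticity. The same reversal of frequency dependence produces echoes in oscillator populations [23].

Dispersion need not amplify the first harmonic either. For identical cells with $h=3D$, we have $R=I_1(3)/I_0(3)\approx0.81$ and $N=1-I_0(3)^{-2}\approx0.96$, so $k_1\approx0.85$.

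#### Network Case

*Proof of Theorem 1.* By (8), $K_0=\hat G^\perp(0)K=\operatorname{diag}(R_j/h_j)K$. This matrix is nonnegative and irreducible, with $K_0R=R$. So $1$ is a simple eigenvalue. Its left eigenvector is $\ell_j=p_j/R_j$, and $\ell\cdot R=1$. By Theorem 2,

$$T=\sum_j\ell_jN_j/h_j>0,\qquad w_j=\frac{\ell_jN_j}{h_jT}.$$

*Step 1: the collective frequency.* Let $\Psi_j(H,d)$ be the stationary order parameter of population $j$ in a constant complex field $H$, with frequencies $\omega+d$. It is smooth near $(h_j,0)$. A rhythm is a solution of

$$Z_j=\Psi_j\big((KZ)_j,\ \omega_0+\delta_j-\Omega\big),\qquad\sum_j\operatorname{Im}Z_j=0 .$$

Write the first variations of $Z$ and $\Omega$ as $x+iy$ and $\Omega_1$. By Lemma 2 and the symmetry of $g_j$, the linearized equations are

$$\big(I-\hat G^\parallel(0)K\big)x=0,\qquad\big[(I-K_0)y\big]_j=\frac{N_j}{h_j}(\delta_j-\Omega_1),\qquad\sum_jy_j=0 .$$

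Stability gives $x=0$. Pairing the second equation with $\ell$ gives $\Omega_1=\sum_jw_j\delta_j$. The second and third equations then determine $y$.

The implicit function theorem gives a locally unique smooth family of rhythms, with densities $\rho_j^\delta$ and fields $H_j^\delta$. Reflection symmetry makes $\Omega-\omega_0$ odd in $\delta$. This proves (14).

*Step 2: linear relaxation.* We use the Paley–Wiener theorem [24, Chapter 2, Theorem 4.1] in the following form. Suppose a matrix kernel $k$ satisfies $e^{\beta t}k\in L^1(0,\infty)$ and $\det(I-\hat k(s))\ne0$ for $\operatorname{Re}s\ge-\beta$. Then $y\mapsto y-k*y$ has a bounded inverse in the norm $\|\cdot\|_\beta$.

Our kernels decay exponentially, and their transforms vanish at infinity. Absence of zeros in $\operatorname{Re}s\ge0$ therefore implies the hypothesis for small $\beta>0$. In particular, the theorem applies to $G^\parallel K$.

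For $k=G^\perp K$, we must remove the root at zero. By (8), the eigenvalue of $\hat k(s)$ near $1$ has derivative $-T$ at $s=0$, so the root is simple. Let $\Pi=R\ell^{\mathsf T}$, and apply the injective operator $\mathcal SF=F+\Pi\int_0^tF$ to the equation $y-k*y=F$. Since $\Pi K_0=\Pi$, the result is

$$y-k_*{*}\,y=\mathcal SF,\qquad k_*(t)=k(t)-\Pi\int_t^\infty k .$$

Now $\det(I-\hat k_*)=(1+1/s)\det(I-\hat k)$ has no zero in $\operatorname{Re}s\ge0$. Thus, for small $\beta>0$ and $\|F\|_\beta<\infty$, the equation $y-k*y=F$ has a solution with $\|y\|_\beta<\infty$ exactly when

$$\ell\cdot\int_0^\infty F\,dt=0.\tag{22}$$

This solution is unique and depends boundedly on $F$.

*Step 3: nonlinear relaxation.* Treat the final shift $\sigma$ as an unknown. In the coordinate $\theta=\phi-\psi-\Omega t-\sigma$, write the density after the pulse as $\rho_j^\delta+U_j$. Equation (1) becomes

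$$\partial_tU_j=\mathcal L_jU_j-\partial_\theta\Big[V_j^\delta U_j+\operatorname{Im}\big((K\zeta)_je^{-i\theta}\big)(\rho_j^\delta+U_j)\Big],\tag{23}$$

where $\zeta_j=\langle e^{i\theta}U_j\rangle$ and

$$V_j^\delta=\omega_0+\delta_j-\Omega+\operatorname{Im}\big((H_j^\delta-h_j)e^{-i\theta}\big).$$

By the uniform bounds following (2), the initial value depends smoothly on $(\sigma,\epsilon,\delta,\psi)$ in the norm $\|\cdot\|$. It vanishes when $\sigma=\epsilon=0$. At $\delta=0$, its linear part is

$$U_j(0)=\sigma\rho_j'-\epsilon\big(Q_j(\psi+\cdot)\rho_j\big)'.\tag{24}$$

By Lemma 1, equation (23) is a smooth fixed-point equation on the Banach space of functions $U$ with zero $\theta$-mean and $\|U\|_\beta<\infty$. We claim that its linearization in $(\sigma,U)$ at the origin is invertible.

For any right-hand side in this space, taking order parameters in the linearized equation gives the two convolution equations of Step 2, for $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. By (7), the term $\sigma\rho'$ contributes $-\sigma T$ to the left side of (22). That condition therefore determines $\sigma$. Step 2 then determines $\zeta$, and Lemma 1 determines $U$. This proves the claim.

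The implicit function theorem now gives a smooth function $\sigma(\epsilon,\delta,\psi)$ and an exponentially decaying $U$, both zero when $\epsilon=0$. Solutions of the initial value problem are unique by the usual $L^2$ energy estimate, so $\Delta_\infty=\sigma$.

Finally, insert (24) into (22) and use (7). To first order at $\delta=0$,

$$\sum_j\frac{\ell_jN_j}{h_j}\Big[\epsilon\int\kappa_j(\theta)Q_j(\psi+\theta)\,d\theta-\sigma\Big]=0 .$$

Taylor's theorem gives (15), uniformly on the compact circle of values of $\psi$. ∎

### Seasonal Effects on Light Resetting

Let $V$ be a nonempty set of light-sensing populations. As in [1], these share a cellular PRC $Q$ and a central frequency $\omega_v$. The remaining populations receive no light and have central frequency $\omega_d=\omega_v+\Delta\omega$. A season may change any of the couplings, frequency laws and noise levels, and these values are held fixed during measurement. Put

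$$W=\sum_{j\in V}w_j,\qquad R_*=\min_{j\in V}R_j .$$

For a periodic function $F$, write $\operatorname{amp}F=\frac1\pi|\int Fe^{-i\psi}d\psi|$ for the amplitude of its first harmonic, and $\operatorname{osc}F=\max F-\min F$.

**Theorem 3.** *For every network (1) with a stable in-phase rhythm,*

$$\frac{\omega_d-\Omega}{\omega_d-\omega_v}=W+O(\Delta\omega^2)\qquad\text{as }\Delta\omega\to0.\tag{25}$$

*The leading-order collective PRC $\Delta$ in (15) has mean equal to $W$ times the mean of $Q$, and satisfies*

$$\max\Big(R_*,\frac2\pi\Big)\,W\operatorname{amp}Q\ \le\ \operatorname{amp}\Delta\ \le\ \frac{\pi^2}{8R_*}\,W\operatorname{amp}Q,\tag{26}$$

$$W\operatorname{amp}Q\ \le\ \operatorname{osc}\Delta\ \le\ \Big(\frac{\pi^2}{4R_*^2}-1\Big)W\operatorname{osc}Q .\tag{27}$$

*For Cauchy mixtures, these conclusions hold whenever an in-phase rhythm exists.*

*Proof.* Equation (25) follows from (14). The statement about means follows from $\int\kappa_j\,d\theta=1$.

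The kernels are even, so the first harmonic of $\Delta$ is that of $Q$ multiplied by $\sum_{j\in V}w_jR_j/N_j$. Theorem 2 gives (26).

Subtracting the midpoint of the range of $F$ shows that $\operatorname{amp}F\le(2/\pi)\operatorname{osc}F$. With (26), this gives the lower bound in (27). For the upper bound, (6) and (16) give

$$\|\kappa_j\|_{L^1}\le\frac{1+(1-N_j)}{N_j}\le\frac{\pi^2}{4R_j^2}-1,$$

and convolution with $\kappa_j$ multiplies $\operatorname{osc}$ by at most $\|\kappa_j\|_{L^1}$. The last assertion is Proposition 1. ∎

To compare two seasons, suppose that $\operatorname{amp}Q>0$ and that all sensing populations have coherence at least $0.8$ in both. By (26), the seasonal ratio of $\operatorname{amp}\Delta$ and the seasonal ratio of $W$ agree to within a factor $\pi^2/(8\cdot0.8^2)<2$. If long days halve the first harmonic of the light response, then $W$ must fall, so the period shortens for sufficiently small $\Delta\omega>0$. Conversely, if long days halve $W$, the first harmonic must fall. Neither conclusion requires knowing which connections changed.

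For two populations, let $K_{\mathrm f}$ be the ventral-to-dorsal coupling and $K_{\mathrm b}$ the feedback coupling. Then (13) gives

$$W=\frac{K_{\mathrm f}N_v}{K_{\mathrm f}N_v+K_{\mathrm b}N_d},\qquad 
\frac{\operatorname{amp}\Delta}{\operatorname{amp}Q}=\frac{K_{\mathrm f}R_v}{K_{\mathrm f}N_v+K_{\mathrm b}N_d}.\tag{28}$$

Setting every $R$ and $N$ equal to one makes both expressions equal to $K_{\mathrm f}/(K_{\mathrm f}+K_{\mathrm b})$, which recovers the equivalence in [1]. Two examples with Cauchy laws show what changes at partial coherence.

First, the equivalence is not exact. Take two populations with the same parameters and $K_{\mathrm f}=K_{\mathrm b}$. Then $W=1/2$ at every coupling strength, while $\operatorname{amp}\Delta$ diverges at the onset of synchrony by (21). So the upper bounds in Theorem 3 must depend on coherence.

Second, both seasonal effects can occur with no change in coupling. Suppose that the dorsal population synchronizes on its own, and let the ventral half-width $\gamma_v$ tend to infinity. Then $R_v\le h_v/(2\gamma_v+2D_v)\to0$, while $R_d$ stays above its isolated value. By (16) and (28), both $W$ and $\operatorname{amp}\Delta$ tend to zero.

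## Discussion

These results separate two effects of phase dispersion. Within a fully illuminated population, dispersion cannot reduce the first harmonic of the light response below $2/\pi$ of its cellular value. A larger loss in a network requires that weight lie with the non-sensing populations. The same weights set the free-running frequency, and this is why a large seasonal loss of light sensitivity must be accompanied by an after-effect. The mechanism identified in [1] therefore holds, in the quantitative form of Theorem 3, without a closure and on general networks.

The bounds also suggest an experimental test. They involve the free-running frequency, the intrinsic frequencies of the two cell groups, the coherence of the sensing cells, and the cellular and collective PRCs. They require no reconstruction of SCN connectivity. Proposition 2 shows that inferences from even harmonics need more care, since a closure can predict damping where the underlying model amplifies.

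Several questions remain open. We have not determined the best lower constant for $k_1$, which lies between $2/\pi$ and $\pi/4$. Outside the Cauchy mixtures, stability is a hypothesis of Theorems 1 and 3, although Theorem 2 does not need it. Our analysis also does not cover finite populations, strong pulses, large phase gaps, non-sinusoidal interactions, or the repulsive coupling proposed for long days in [8].
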